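# Markov Equivalence of Chain Graphs under a Change of Variables

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The usual criterion for Markov equivalence compares two graphs on the same, known, variables. We drop this assumption. For strictly positive distributions on finite state spaces, some bijection of the sample spaces carries one chain graph model onto another if and only if their largest chain graphs, after merging twin vertices, are isomorphic with matching numbers of levels. For almost every distribution in such a model, this merged graph is determined by the unordered list of cell probabilities. With hidden and selection variables the list still determines the independence structure of the observed variables, up to a similar merging. The proofs rest on a completeness theorem for the global Markov property which covers arbitrary functions of the variables. For real variables we prove an equivalence theorem under diffeomorphisms.

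*Key words:* chain graphs, conditional independence, identifiability, largest chain graph, latent variables, Markov equivalence.

## Introduction

Frydenberg (1990) showed that two chain graphs have the same Markov properties exactly when they have the same adjacencies and the same minimal complexes, and that each equivalence class has a largest member. Verma & Pearl (1990) gave the criterion for directed acyclic graphs. These results say how much of a graph can be learned from data, provided that the sample space has already been divided into variables.

Often it has not. A mixture analysis, for example, delivers a set of latent classes and their probabilities. If the classes are the configurations of several latent variables, nothing tells us how many variables there are, or which class is which configuration. So we ask whether the equivalence class belongs to the statistical model itself, or only to the coordinates in which the model is written.

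We show that it belongs to the model, with one unavoidable exception. Two vertices joined by a line and related in the same way to all other vertices cannot be told from a single vertex with more levels. Let $G^*$ be the largest chain graph equivalent to $G$, with all such twins merged. For finite state spaces and strictly positive distributions we prove the following.

(a) The graph $G^*$, with its numbers of levels, is a complete invariant of the model under arbitrary bijections of the sample space. It is even a complete invariant of the model as a metric space under the Hellinger distance (theorem 4.2).

(b) For almost every distribution in the model, the unordered list of its probabilities determines $G^*$. With hidden and selection variables the list determines the conditional independences of the observed variables, again up to merging (theorem 5.1).

(c) The merged variables themselves are then determined up to symmetries and recodings which are triangular in an explicit partial order (theorem 3.3).

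The difficulty lies in the arrows. They give rise to independences in marginal distributions, and an unlabelled list does not say which probabilities should be added. We therefore have to find all conditional independences between arbitrary functions of the variables. Theorem 2.3 shows that each of them comes, on every level set of the conditioning function, from a separation in the graph.

For sets of coordinates this completeness was conjectured by Frydenberg and proved by Studený & Bouckaert (1998), and for prescribed state spaces by Peña (2009). For arbitrary functions of independent variables it is essentially due to Garrabrant (2021), from whom we borrow the use of unique factorization of polynomials. Garrabrant *et al.* (2024) treat directed acyclic graphs by passing to a larger space of independent variables. For chain graphs the normalizing constants of the chain components have to be dealt with, and they are the main tool of our proof.

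There are several other related results. Painsky, Rosset & Feder (2016) study the recoding of a finite distribution into independent components, and Cotler, Penington & Ranard (2019) study when the spectrum of a quantum Hamiltonian determines its division into local subsystems. Kivva *et al.* (2021) recover a discrete latent directed graph from a mixture, under conditions on which latent variables affect which observed ones. No condition of that kind is needed here. The linear symmetries of Gaussian models were described by Draisma, Kuhnt & Zwiernik (2013) for undirected graphs and by Draisma & Zwiernik (2015) for chain graphs without flags. Zhang *et al.* (2024) recover the moral graph of smoothly mixed latent variables from finitely many distributions. Our theorem for real variables recovers the whole equivalence class, but it uses a whole family of distributions.

Section 1 fixes the notation and section 2 contains the completeness theorem. Changes of variables are analysed in section 3. Sections 4 and 5 apply the analysis to models and to single distributions, and section 6 treats real variables. Some remaining questions are collected at the end.

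## 1. The chain graphs and their models

A *chain graph* $G$ has a finite vertex set $V$, edges which are lines or arrows, and no cycle that contains an arrow and respects the directions. Its *chain components* are the connected components formed by the lines. For a component $\tau$, let $bd(\tau)$ be the set of vertices sending an arrow into $\tau$, and let $cl(\tau)=\tau\cup bd(\tau)$. The component is *terminal* if it sends no arrow.

A set is *anterior* if it is reached from $V$ by successively deleting terminal components, and $an(A)$ is the smallest anterior set containing $A$. The *moral graph* $G^m$ arises by completing every $bd(\tau)$ and dropping all directions. For disjoint sets we write $A\perp_G B\mid C$ if $C$ separates $A$ from $B$ in $(G_{an(A\cup B\cup C)})^m$, and we call this a *separation*.

Until section 6, each vertex $\alpha$ has a finite state space $\mathscr X_\alpha$ with $k_\alpha\ge2$ *levels*. We put $\mathscr X_A=\prod_{\alpha\in A}\mathscr X_\alpha$ and $\mathscr X=\mathscr X_V$. The *model* $\mathscr P(G)$ consists of the strictly positive distributions on $\mathscr X$ under which every separation is a conditional independence. Two results of Frydenberg (1990) will be used.

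**(F1)** (His theorem 4.1.) A positive distribution belongs to $\mathscr P(G)$ if and only if
$$p(x)=\prod_\tau p_\tau(x_\tau\mid x_{bd(\tau)}),$$
where each conditional distribution $p_\tau$ is a product of positive functions on the cliques of $(G_{cl(\tau)})^m$.

**(F2)** (His theorem 5.6 and propositions 5.4 and 5.7.) Two chain graphs on $V$ are Markov equivalent if and only if they have the same adjacencies and minimal complexes. Each class has a unique *largest* member, from which all the others arise by turning lines into arrows.

The factors in (F1) vary independently, so for anterior $W$ the marginals of $\mathscr P(G)$ on $W$ make up $\mathscr P(G_W)$. The exponentials of the usual log-linear parameters of the factors give a rational homeomorphism from an orthant $(0,\infty)^d$ onto $\mathscr P(G)$. We call $d$ the *dimension*, and "almost every" refers to Lebesgue measure on this orthant.

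Two vertices are *twins* if they are joined by a line and interchanging them is an automorphism of the graph. The vertices fall into classes of twins. To *merge* a class $A$ is to replace it by one vertex with state space $\mathscr X_A$, and the reverse operation is called *expanding* a vertex. Chain components, their boundaries and the cliques in (F1) are unions of twin classes, so neither operation changes the model. The *reduced graph* $G^*$ is obtained from the largest chain graph equivalent to $G$ by merging all its twin classes.

Finally, a non-zero polynomial vanishes only on a null set. This gives the following principle.

**(P)** If finitely many sets, each defined by polynomial equations, cover an open orthant, then one of them contains it.

## 2. The Markov property for arbitrary events

Let $\mathscr Q$ be a non-empty family of strictly positive distributions on a finite set. A *grid* of $\mathscr Q$ is an array $E=(E_{ij})$ of pairwise disjoint non-empty events, with at least two rows and two columns, such that the matrix $(Q(E_{ij}))$ has rank one for every $Q\in\mathscr Q$. The names of the rows and of the columns are immaterial. The definition makes no reference to variables.

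Grids describe all conditional independences. Functions $f$ and $g$ are independent given a function $h$, throughout $\mathscr Q$, exactly when the following holds for each value $z$ of $h$. Either $f$ or $g$ is constant on $\{h=z\}$, or the events $\{f=i,\ g=j,\ h=z\}$ form a grid, where $i$ and $j$ run through the values taken on $\{h=z\}$.

We say that a function *splits* over a division of its arguments into two groups if it is a function of the first group times a function of the second. This is the vanishing of $2\times2$ minors, so (P) applies to it.

**Lemma 2.1**

*Let $w(y_1,y_2,z_1,\dots,z_m)$ be a real function on a product of finite sets. Suppose that*
$$\sum_z w(y_1,y_2,z)\,t_1(z_1)\cdots t_m(z_m)$$
*splits over $y_1$ and $y_2$ for all positive functions $t_1,\dots,t_m$. Then each $z_l$ can be put with $y_1$ or with $y_2$ in such a way that $w$ splits.*

*Proof.* Let $m=1$. The minors vanish for all positive $t_1$ and hence for all real $t_1$. So every linear combination of the matrices $w(\cdot,\cdot,z_1)$ has rank at most one. Write the non-zero ones among these matrices as $u\otimes v$. Any two of them have proportional $u$'s or proportional $v$'s. If two have non-proportional $u$'s, they share their $v$, and every other one shares it too, because its $u$ is non-proportional to at least one of the two. Thus all have a common $u$ or all have a common $v$, which is the assertion.

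For $m>1$, fix $t_2,\dots,t_m$, sum out $z_2,\dots,z_m$ and apply the case $m=1$. By (P) one choice of side for $z_1$ works for all $t_2,\dots,t_m$. Absorb $z_1$ into that side and use induction. □

Now let $w(i,j,x)$ be a non-negative, non-zero function on $I\times J\times\mathscr X$, where $I$ and $J$ are finite. Call a vertex $\alpha$ *free* if $x_\alpha$ takes at least two values on the support of $w$, and *pinned* otherwise.

**Proposition 2.2**

*Suppose that $w$ depends on $x_\tau$ for every terminal component $\tau$, and that the matrix $\sum_x w(i,j,x)p(x)$ has rank one for every $p\in\mathscr P(G)$. Then there is a partition $V=V_1\cup V_2$ such that*
$$w(i,j,x)=w_1(i,x_{V_1})\,w_2(j,x_{V_2})$$
*and no edge of $G^m$ joins a free vertex of $V_1$ to a free vertex of $V_2$.*

*Proof.* We use induction on the number of chain components. For $V=\emptyset$ there is nothing to prove. Otherwise choose a terminal component $\tau$ and write $y=(i,j,x_{V\setminus\tau})$.

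*Step 1: the normalizing constant.* Introduce a group of indeterminates $t_v(x_v)$ for each $v\in\tau$, and a group $\psi_e(x_e)$ for each edge $e$ of $G$ with an endpoint in $\tau$. Denote them together by $\theta$, and put
$$m(y,x_\tau)=\prod_v t_v(x_v)\prod_e\psi_e(x_e),$$
$$Z(y)=\sum_{x_\tau}m(y,x_\tau),\qquad N(y)=\sum_{x_\tau}w(y,x_\tau)\,m(y,x_\tau).$$
The monomial $m(y,x_\tau)$ determines $x_{cl(\tau)}$ and is determined by it.

Each $Z(y)$ is an irreducible polynomial in $\theta$. To see this, note that it is homogeneous of degree one in each group. In a factorization, each group therefore occurs in exactly one factor, and the monomials of $Z(y)$ are all the products of monomials of the factors. If $v\in\tau$ is an endpoint of $e$, then $t_v$ and $\psi_e$ occur in the same factor, since otherwise some monomial would assign two different values to $x_v$. As $\tau$ is connected, all groups occur in the same factor.

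All the polynomials $Z(y)$ and all non-zero $N(y)$ have the same degree, so among them divisibility means proportionality. Choose $y^*$ such that $w(y^*,\cdot)$ is not constant. Comparing monomials we obtain:

(†) *$Z(y^*)$ does not divide $N(y^*)$. If $y$ differs from $y^*$ somewhere on $bd(\tau)$, then $Z(y^*)$ does not divide $Z(y)$, and it divides $N(y)$ only if $N(y)=0$.*

*Step 2: removing $\tau$.* For positive $\theta$, the ratio $m/Z$ is an admissible factor $p_\tau$ in (F1). Hence $w_\theta=N/Z$ satisfies the rank condition for the graph $G_{V\setminus\tau}$. Its support $\Sigma$ is the projection of the support of $w$, so a vertex outside $\tau$ is free for $w_\theta$ exactly when it is free for $w$.

We check the remaining hypothesis. If $u\in bd(\tau)$ and $y$ differs from $y^*$ only at $u$, then $N(y^*)Z(y)\ne N(y)Z(y^*)$ by (†). If $u\notin cl(\tau)$ and $w$ depends on $x_u$, then some change of $x_u$ alters the polynomial $N$ and leaves $Z$ unchanged. In both cases $w_\theta$ depends on $x_u$ for all $\theta$ outside the zero set of a non-zero polynomial. A terminal component of $G_{V\setminus\tau}$ either meets $bd(\tau)$ or is terminal in $G$. So the induction hypothesis applies to $w_\theta$ outside such a zero set.

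It yields a partition $V\setminus\tau=Y_1\cup Y_2$ with no edge of $(G_{V\setminus\tau})^m$ between free vertices on opposite sides, such that $w_\theta$ splits over $y_1=(i,x_{Y_1})$ and $y_2=(j,x_{Y_2})$. By (P), one such partition serves for all positive $\theta$. In particular $\Sigma$ is a product $\Sigma_1\times\Sigma_2$.

*Step 3: the free vertices of $bd(\tau)$ lie on one side.* Suppose not, and write $y^*=(y_1,y_2)$. There are then $y_1'\in\Sigma_1$ and $y_2'\in\Sigma_2$ which differ from $y_1$ and $y_2$, respectively, on $bd(\tau)$. The splitting of $w_\theta$ gives the polynomial identity
$$N(y_1,y_2)N(y_1',y_2')Z(y_1,y_2')Z(y_1',y_2)=N(y_1,y_2')N(y_1',y_2)Z(y_1,y_2)Z(y_1',y_2').$$
The irreducible polynomial $Z(y^*)$ divides the right side. The four factors on the left are non-zero, and by (†) it divides none of them. This is a contradiction.

*Step 4: placing the vertices of $\tau$.* By step 3, on $\Sigma$ the function $Z$ depends on only one of $y_1$ and $y_2$. Hence $N=Zw_\theta$ also splits over $y_1$ and $y_2$. Fix the $\psi_e$ and apply lemma 2.1 to the weights $t_v$. It shows that $w\prod_e\psi_e$ splits over $(i,x_{V_1})$ and $(j,x_{V_2})$ for some partition of $V$ with $Y_1\subseteq V_1$ and $Y_2\subseteq V_2$. By (P), one partition serves for all positive $\psi$. Taking $\psi\equiv1$ we see that $w$ splits.

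Suppose that an edge $e$ with an endpoint in $\tau$ joins free vertices $u\in V_1$ and $v\in V_2$. Regard $w$ as a matrix. It has a positive $2\times2$ submatrix whose rows differ in $x_u$ and whose columns differ in $x_v$. A suitable $\psi_e$ doubles exactly one of the four entries, and this contradicts the splitting of $w\psi_e$.

Every edge of $G^m$ is an edge of $(G_{V\setminus\tau})^m$, a pair within $bd(\tau)$, or an edge of $G$ with an endpoint in $\tau$. These cases are covered by steps 2, 3 and 4. □

We include hidden and selection variables from the start. Let $O\ne\emptyset$ and $S$ be disjoint subsets of $V$, and let $s\in\mathscr X_S$. The *observed distribution* of $P\in\mathscr P(G)$ is the distribution of $X_O$ given $X_S=s$, and these distributions form the *observed family*. For $O=V$ it is $\mathscr P(G)$.

**Theorem 2.3** (*Completeness for arbitrary events*)

*An array of non-empty, pairwise disjoint subsets of $\mathscr X_O$, with at least two rows and columns, is a grid of the observed family if and only if*
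$$E_{ij}=\{x:\ x_A\in R_i,\ x_B\in T_j,\ x_C=c\}\tag{1}$$
*for some disjoint $A,B,C\subseteq O$ with $A\perp_G B\mid C\cup S$, some sets $R_i\subseteq\mathscr X_A$ and $T_j\subseteq\mathscr X_B$, and some $c\in\mathscr X_C$.*

*Proof.* Sufficiency is the global Markov property. Conversely, given a grid, let $w(i,j,x)$ be the indicator of $\{x_O\in E_{ij},\ x_S=s\}$. Let $D\subseteq O\cup S$ be the set of vertices on which $w$ depends, and let $W=an(D)$. Every terminal component of $G_W$ meets $D$, so proposition 2.2 applies to $G_W$ and gives a partition $W=V_1\cup V_2$.

The set $K$ of pinned vertices satisfies $S\subseteq K\subseteq D$, and it separates $V_1\setminus K$ from $V_2\setminus K$ in $(G_W)^m$. Put
$$A=(V_1\cap O)\setminus K,\qquad B=(V_2\cap O)\setminus K,\qquad C=K\setminus S.$$
Then $an(A\cup B\cup K)=W$, so $A\perp_G B\mid C\cup S$. In $w=w_1w_2$ insert the pinned values, and arbitrary values for the vertices outside $O\cup S$. This gives (1), with $R_i$ and $T_j$ the supports of $w_1(i,\cdot)$ and $w_2(j,\cdot)$. □

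Since the cells are non-empty and disjoint, so are the sets $R_i$, and so are the sets $T_j$. In particular $A$ and $B$ are non-empty.

## 3. Changes of variables

In this section $\mathscr Q$ is any non-empty family of positive distributions on a product $\mathscr X_O$. It may consist of one distribution.

A *statement* of $\mathscr Q$ is a triple $t=(A,B,C)$ of disjoint subsets of $O$, with $A$ and $B$ non-empty, such that $X_A$ and $X_B$ are independent given $X_C$ throughout $\mathscr Q$. For $c\in\mathscr X_C$ it gives the *coordinate grid* $\Gamma(t,c)$, whose cell in row $a$ and column $b$ is $\{x_A=a,\ x_B=b,\ x_C=c\}$.

For grids we write $E\le F$ if $E$ arises from $F$ by deleting rows and columns and pooling rows and columns. This is a partial order. For triples we write $(A,B,C)\le(A',B',C')$ if
$$A\subseteq A',\qquad B\subseteq B',\qquad C'\subseteq C\subseteq A'\cup B'\cup C'.$$
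This is the dominance order of Studený (1998), and the maximal statements are called *dominant*. By the decomposition and weak union properties of conditional independence, a triple with non-empty $A$ and $B$ is a statement exactly when it lies below a dominant statement.

We call $\mathscr Q$ *transparent* if each of its grids lies below one of its coordinate grids.

**Lemma 3.1**

*For statements $t=(A,B,C)$ and $t'=(A',B',C')$, we have $\Gamma(t,c)\le\Gamma(t',c')$ if and only if $t\le t'$ and $c'=c_{C'}$. If $\mathscr Q$ is transparent, its maximal grids are exactly the grids $\Gamma(t,c)$ with $t$ dominant, and these are all different.*

*Proof.* Suppose that $t\le t'$ and $c'=c_{C'}$. Delete the rows and columns of $\Gamma(t',c')$ that disagree with $c$, and pool the rest according to $x_A$ and $x_B$. The result is $\Gamma(t,c)$.

Conversely, suppose that the cells of $\Gamma(t,c)$ have the form $\{x_{A'}\in R_a,\ x_{B'}\in T_b,\ x_{C'}=c'\}$, and project them on one coordinate $v$. If $v\in A$, the projection varies with the row, which forces $v\in A'$. Likewise $B\subseteq B'$. If $v\in C'$, the projection is always the point $c'_v$, which forces $v\in C$ and $c_v=c'_v$. If $v\notin A'\cup B'\cup C'$, the projection is all of $\mathscr X_v$, so $v\notin C$. This proves the first assertion, and the second follows from it. □

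**Corollary 3.2**

*An observed family is transparent, and its statements are the triples in $O$, with $A$ and $B$ non-empty, for which $A\perp_G B\mid C\cup S$.*

*Proof.* Transparency is theorem 2.3. By that theorem and lemma 3.1, every statement lies below a triple satisfying the separation. Passing to a lower triple does not enlarge the anterior set or the separated sets, and it does not shrink the separating set. So the separation persists. □

In particular, two chain graphs on $V$ are Markov equivalent exactly when they have the same separations, and exactly when they have the same model on one given $\mathscr X$.

Let $\mathscr U$ consist of the sets
$$C,\qquad A\cup C,\qquad B\cup C,\qquad A\cup B\cup C\tag{2}$$
for all dominant statements $(A,B,C)$. Write $\alpha\preceq\beta$ if every member of $\mathscr U$ that contains $\beta$ also contains $\alpha$. We call $\mathscr Q$ *reduced* if this preorder is a partial order.

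In general, the relation $\alpha\preceq\beta\preceq\alpha$ divides $O$ into classes, and the sets in a dominant statement are unions of classes. If we treat each class as one variable, a transparent family therefore remains transparent, keeps its dominant statements and becomes reduced. The classes, their numbers of levels and the statements among them form the *structure* of $\mathscr Q$.

The next theorem is the central step of the paper.

**Theorem 3.3**

*Let $\mathscr Q$ on $\mathscr X_O$ and $\mathscr Q'$ on $\mathscr X'_{O'}$ be transparent and reduced. Let $\Phi:\mathscr X_O\to\mathscr X'_{O'}$ be a bijection carrying $\mathscr Q$ onto $\mathscr Q'$. Then there are bijections $\pi_x:O\to O'$, one for each $x\in\mathscr X_O$, such that:*

(i) *$\pi_x$ preserves the numbers of levels and maps the statements of $\mathscr Q$ onto those of $\mathscr Q'$;*

(ii) *$\pi_x(\beta)$ depends only on the $x_\alpha$ with $\alpha\prec\beta$;*

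(iii) *the coordinate of $\Phi x$ at $\pi_x(\beta)$ depends only on the $x_\alpha$ with $\alpha\preceq\beta$, and is a one-to-one function of $x_\beta$ when the others are fixed.*

*Proof.* Write $[x]_U=\{y:y_U=x_U\}$. Grids and their order are defined without coordinates, so $\Phi$ matches the maximal grids of the two families.

Fix $x$. By lemma 3.1, each dominant statement has exactly one maximal grid with $x$ in one of its cells, and the same holds for $\Phi x$. Thus $\Phi$ induces a bijection $t\mapsto t'$ between the dominant statements. The four sets $[x]_U$ with $U$ as in (2) are the union of all cells of the grid, the row containing $x$, the column containing $x$ and the cell containing $x$. So we can list the members of $\mathscr U$ and $\mathscr U'$, with repetitions, as $U_\lambda$ and $U'_\lambda$, $\lambda\in\Lambda$, in such a way that
$$\Phi\big([x]_{U_\lambda}\big)=[\Phi x]_{U'_\lambda}.\tag{3}$$

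For $L\subseteq\Lambda$ let $O_L$ be the set of vertices $\alpha$ with $\{\lambda:\alpha\notin U_\lambda\}=L$, and let $n_L=\prod_{\alpha\in O_L}k_\alpha$. Define $O'_L$ and $n'_L$ in the same way. Then
$$\Big|\bigcap_{\lambda\in L}[x]_{U_\lambda}\Big|=\prod_{M\supseteq L}n_M,$$
where the empty intersection is $\mathscr X_O$. By (3) and downward induction on $L$, we get $n_L=n'_L$ for all $L$. As the families are reduced, $O_L$ has at most one element, and it has one exactly when $n_L>1$. The same holds for $O'_L$.

Let $\pi_x$ map $O_L$ to $O'_L$ for every $L$. It preserves the numbers of levels and maps $U_\lambda$ onto $U'_\lambda$. It therefore maps each dominant $t$ to $t'$, and (i) follows. It also preserves $\preceq$, and hence the *height* of a vertex, the length of the longest chain below it.

Suppose next that $y$ differs from $x$ exactly at $\alpha$. We claim:

(‡) *$\pi_x(\alpha)$ is the least element of the set of coordinates at which $\Phi x$ and $\Phi y$ differ.*

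If $\pi_x(\alpha)\not\preceq v$, some $U'_\lambda$ contains $v$ but not $\pi_x(\alpha)$. Then $y\in[x]_{U_\lambda}$, and by (3) the two images agree at $v$. This holds for all $x$ and $\alpha$. Consequently, for every $h$, the coordinates of $\Phi x$ of height at most $h$ are functions of the coordinates of $x$ of height at most $h$. The resulting map is onto, and it acts between sets of equal size, so it is one-to-one. Taking $h$ to be the height of $\alpha$, we see that $\Phi x$ and $\Phi y$ differ at some $v$ of height at most $h$. As $\pi_x(\alpha)\preceq v$, this $v$ is $\pi_x(\alpha)$, and (‡) is proved. By symmetry, (‡) also gives $\pi_y(\alpha)=\pi_x(\alpha)$.

Finally let $\alpha\not\preceq\beta$. Let $y$ arise from $x$ by a change at $\alpha$, let $z$ arise by a change at $\beta$, and let $u$ arise by making both changes. Put $\beta'=\pi_x(\beta)=\pi_z(\beta)$. Both $\pi_x$ and $\pi_z$ preserve the order, so neither $\pi_x(\alpha)$ nor $\pi_z(\alpha)$ lies below $\beta'$. By (‡),
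$$(\Phi y)_{\beta'}=(\Phi x)_{\beta'}\ne(\Phi z)_{\beta'}=(\Phi u)_{\beta'}.$$
Since $y$ and $u$ differ exactly at $\beta$, (‡) gives $\pi_y(\beta)\preceq\beta'$. These two vertices have the same height, so they are equal.

Thus a change at $\alpha\not\preceq\beta$ alters neither $\pi_x(\beta)$ nor the coordinate of $\Phi x$ there. A change at $\beta$ leaves $\pi_x(\beta)$ fixed and alters that coordinate. This proves (ii) and (iii). □

If no two variables are comparable, $\Phi$ merely renames the variables and their levels. If $\alpha\prec\beta$, no such conclusion is possible. Permuting the levels of $\beta$ in a way that depends on $x_\alpha$ preserves the partition of $\mathscr X_O$ by $x_U$ for every $U\in\mathscr U$. It therefore preserves the set of grids, and with it transparency and the statements. Triangular recodings of this kind are familiar from the generalized wreath products of Bailey *et al.* (1983).

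*Example.* We list dominant statements up to interchange of $A$ and $B$.

For $\alpha\to\gamma\leftarrow\beta$ the only one is $(\alpha,\beta,\emptyset)$. So $\alpha,\beta\prec\gamma$, and $\gamma$ may be recoded separately for each value of its parents.

For $\alpha-\gamma-\beta$ the only one is $(\alpha,\beta,\gamma)$, so $\gamma\prec\alpha,\beta$. If $k_\alpha=k_\beta$, we may interchange $x_\alpha$ and $x_\beta$ for just one value of $x_\gamma$. Hence $\pi_x$ can really depend on $x$.

For $\alpha\to\gamma-\delta\leftarrow\beta$ the dominant statements are $(\alpha,\beta,\emptyset)$, $(\alpha,\delta,\{\beta,\gamma\})$ and $(\beta,\gamma,\{\alpha,\delta\})$. The sets $\{\alpha\}$ and $\{\beta\}$ belong to $\mathscr U$, and
$$\{\gamma\}=\{\beta,\gamma\}\cap\{\alpha,\gamma,\delta\},\qquad\{\delta\}=\{\alpha,\delta\}\cap\{\beta,\gamma,\delta\}$$
are intersections of members. No two variables are comparable, so the model determines all four variables up to renaming. □

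## 4. Equivalence of chain graph models

We first identify the structure of $\mathscr P(G)$ in terms of the graph. This is where the uniqueness of the largest chain graph is needed.

**Lemma 4.1**

*The graph $G^*$ has the same model as $G$ and is the largest member of its own equivalence class. In the variables of $G^*$ the model is reduced.*

*Proof.* Let $L$ be the largest graph equivalent to $G$. Merging twins does not change the model, which gives the first assertion. If $G^*$ were equivalent to a strictly larger graph, then expanding the merged vertices of that graph would give a graph strictly larger than $L$ with the same model. This is impossible. Further, $G^*$ has no twins, since they would expand to twins of $L$ from different classes.

Suppose that $\alpha\preceq\beta\preceq\alpha$ for two different vertices of $G^*$. Interchanging them fixes every dominant statement, so it preserves the set of separations. It therefore turns $G^*$ into an equivalent graph with equally many lines, which by (F2) is $G^*$ itself.

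No dominant statement, and hence no statement, has $\alpha\in A$ and $\beta\in B$. Non-adjacent vertices are separated by the rest of $an(\{\alpha,\beta\})$, so $\alpha$ and $\beta$ are adjacent. Their edge is invariant under the interchange and must be a line. So they are twins, a contradiction. □

The Hellinger distance between $p$ and $q$ is the Euclidean distance between the vectors $\sqrt p$ and $\sqrt q$.

**Theorem 4.2** (*Markov equivalence without variables*)

*Let $G$ and $G'$ be chain graphs on any two non-empty vertex sets, with finite state spaces $\mathscr X$ and $\mathscr X'$. The following are equivalent:*

(i) *there is an isomorphism from $G^*$ to $G'^*$ preserving the numbers of levels;*

(ii) *some bijection $\mathscr X\to\mathscr X'$ carries $\mathscr P(G)$ onto $\mathscr P(G')$;*

(iii) *there are Markov kernels from $\mathscr X$ to $\mathscr X'$ and back which induce mutually inverse maps between $\mathscr P(G)$ and $\mathscr P(G')$;*

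(iv) *$\mathscr P(G)$ and $\mathscr P(G')$ are isometric under the Hellinger distance.*

*If all vertices of both graphs have the same number of levels, the conditions hold exactly when $G$ and $G'$ have the same adjacencies and minimal complexes after a relabelling of the vertices.*

*Proof.* Lemma 4.1 shows that (i) implies (ii), and (ii) clearly implies (iii). A Markov kernel cannot increase the Hellinger distance, so (iii) implies (iv).

Assume (iv). The isometry preserves inner products of the unit vectors $\sqrt p$. Each model contains all positive product distributions, so its closure contains the point masses. Hence the vectors $\sqrt p$ span the whole space, and the closed convex cone they generate is the non-negative orthant. The isometry therefore extends to a linear isometry taking one orthant onto the other. Such a map matches the coordinate vectors, which gives (ii).

Assume (ii). By corollary 3.2 and lemma 4.1, theorem 3.3 applies to the models in the variables of $G^*$ and $G'^*$. Any $\pi_x$ turns $G^*$ into a graph with the same separations as $G'^*$. Both are largest in their class, so they coincide, and (i) holds.

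If all vertices have $k$ levels, a merged vertex with $k^m$ levels comes from $m$ twins. So (i) then says that the two largest chain graphs are isomorphic, and (F2) gives the last assertion. □

## 5. Recovering the graph from one distribution

By the *list* of a distribution we mean the multiset of its cell probabilities. Fix $G$, $O$, $S$ and $s$. Call $P\in\mathscr P(G)$ *generic* if every grid of its observed distribution is a grid of the whole observed family.

**Theorem 5.1**

*Almost every $P\in\mathscr P(G)$ is generic. If $P$ is generic, its observed distribution $Q$ is transparent, and its statements are given by the separations $A\perp_G B\mid C\cup S$. Every transparent distribution with the same list as $Q$, on any product of finite sets, has a structure isomorphic to that of $Q$.*

*In particular, generic members of two chain graph models whose observed distributions have the same list have isomorphic observed structures. If in both models all variables are observed, the reduced graphs are isomorphic, with matching numbers of levels.*

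*Proof.* There are finitely many arrays of disjoint non-empty events. If an array is not a grid of the observed family, one of its minors is a non-zero rational function of the parameters, and it vanishes only on a null set. So almost every $P$ is generic.

For generic $P$, the distribution $Q$ has the same grids as the observed family, and corollary 3.2 applies. Two distributions with the same list are related by a bijection of the sample spaces. After merging classes, theorem 3.3 shows that their structures are isomorphic if both are transparent. The last assertion follows from lemma 4.1, as in the proof of theorem 4.2. □

This gives a finite procedure that needs no knowledge of the graph or of the number of variables. Arrange the list as a contingency table in all possible ways, keep any transparent arrangement, and read off its structure. Without hidden and selection variables one can also use parsimony.

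**Theorem 5.2**

*Let $O=V$ and let $P\in\mathscr P(G)$ be generic. Suppose that a bijection $\Phi$ carries $P$ into a chain graph model $\mathscr P(G')$. Then $\Phi$ carries all of $\mathscr P(G)$ into $\mathscr P(G')$, and $\dim\mathscr P(G')\ge\dim\mathscr P(G)$. If the dimensions are equal, $G^*$ and $G'^*$ are isomorphic, with matching numbers of levels.*

*Proof.* The coordinate grids defining $\mathscr P(G')$ pull back to grids of $P$, and hence to grids of $\mathscr P(G)$. This gives the inclusion. By invariance of domain, the inequality holds, and in case of equality the image of $\mathscr P(G)$ is open in $\mathscr P(G')$. The image is also closed there, as $\mathscr P(G)$ is closed among the positive distributions. Since $\mathscr P(G')$ is connected, the two coincide, and theorem 4.2 applies. □

The comparison of dimensions cannot be left out. A $5\times6$ table can be cut into two $2\times3$ blocks and three $3\times2$ blocks. So two independent variables with 5 and 6 levels can be recoded as variables with 2 and 3 levels that are independent given a third with 5 levels. This inclusion of models does not come from any regrouping of the variables.

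We note two statistical consequences.

First, suppose that $n$ independent observations from a generic $P$ are recorded as arbitrary labels from a set of size $|\mathscr X|$. There are finitely many chain graph models on that set, counting all codings. Choose one maximizing the log-likelihood minus $\lambda_n$ times the dimension, where $\lambda_n\to\infty$ and $\lambda_n/n\to0$. A model not containing $P$ does not have $P$ in its closure, so it loses an amount of order $n$. For a model containing $P$, the maximized log-likelihood lies between the value at $P$ and the saturated maximum, and their difference is bounded in probability. By theorem 5.2, the chosen model has reduced graph $G^*$ with probability tending to one.

Secondly, suppose that $X_O$ is latent and that we see only a variable $Y$ with conditional law $F_x$ given $X_O=x$. Assume that the $F_x$ are distinct members of a given class whose finite mixtures are identifiable, such as the multivariate Gaussian distributions (Yakowitz & Spragins, 1968). The law of $Y$ then determines the list. For generic $P$ it therefore determines the latent structure, whatever the way in which $F_x$ depends on $x$.

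## 6. Real variables

Here all state spaces are $\mathbb R$, and Markovian refers to the global property. A single smooth positive density can be transformed to independence by means of its successive conditional distribution functions, so there is no analogue of theorem 5.1. The result for whole models does carry over, and no merging is needed. Let $e(G)$ be the number of adjacent pairs in $G$.

**Theorem 6.1**

*Let $G$ and $G'$ be chain graphs with $n$ vertices, and let $\Phi$ be a $C^1$ diffeomorphism of $\mathbb R^n$. Suppose that $\Phi(X)$ is $G'$-Markovian whenever $X$ is regular Gaussian and $G$-Markovian. Then $e(G')\ge e(G)$, and in case of equality the graphs are Markov equivalent after a relabelling.*

*In particular, they are so equivalent if $\Phi$ carries the $G$-Markovian distributions with positive continuous densities onto the $G'$-Markovian ones.*

*Proof.* Let $\mathscr N(G)$ be the set of covariance matrices of regular $G$-Markovian Gaussian distributions. It is defined within the positive definite matrices by polynomial equations, and it is invariant under rescaling of the coordinates. We use two facts from Peña (2011). The set is homeomorphic to an open convex subset of $\mathbb R^{n+e(G)}$, and it has members whose conditional independences are exactly the separations of $G$.

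After a translation we may assume $\Phi(0)=0$. Let $J$ be the derivative of $\Phi$ at $0$, and let $X$ be centred Gaussian with covariance in $\mathscr N(G)$. Then $\Phi(\varepsilon X)/\varepsilon$ is $G'$-Markovian. As $\varepsilon\to0$, its density converges to that of $JX$ pointwise, and hence in $L^1$. Along a subsequence all marginal densities converge almost everywhere, so the identities $p_{A\cup B\cup C}\,p_C=p_{A\cup C}\,p_{B\cup C}$ pass to the limit (compare Lauritzen, 2024). Thus
$$J\mathscr N(G)J^{\mathsf T}\subseteq\mathscr N(G').$$
As in theorem 5.2, this gives $e(G')\ge e(G)$, and the two sets coincide if $e(G')=e(G)$. Assume from now on that they do.

Let $H$ be the algebraic group of invertible matrices $g$ for which $\Sigma\mapsto g\Sigma g^{\mathsf T}$ preserves the Zariski closure of $\mathscr N(G')$. Its real points preserve $\mathscr N(G')$, because they preserve positive definiteness. The group contains the diagonal torus $T$ and also $JTJ^{-1}$. Both are $\mathbb R$-split tori of the greatest possible dimension $n$.

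The maximal $\mathbb R$-split tori of a connected linear algebraic group over $\mathbb R$ are conjugate under its real points (Borel, 1991, §15). Applied to the identity component of $H$, this gives a real $g\in H$ such that $gJ$ normalizes $T$. Then $gJ$ is a permutation matrix times a diagonal matrix. Hence a permutation of the coordinates carries $\mathscr N(G)$ onto $\mathscr N(G')$, and it matches the separations of the two graphs.

For the last assertion, apply the first part to $\Phi$ and to $\Phi^{-1}$. □

## 7. Discussion

Theorem 3.3 uses nothing about graphs. It applies to every class of models for which transparency can be proved, and it would be interesting to know whether the other Markov properties proposed for chain graphs all give transparent discrete models.

The discrete results assume that every configuration has positive probability and appears as a separate item of the list. Structural zeros and pooled cells are not covered. Nor can the word "generic" be dropped in section 5, since the uniform distribution belongs to every model. The procedures given there are finite searches, and we make no claim about their running time or the sample sizes they need.

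For real variables two questions remain open. We do not know whether theorem 6.1 has a version for merely measurable bijections, where twins would have to be merged again. We also do not know how many generic distributions could replace the whole family in that theorem.
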